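# Coupled Nonconvex Piecewise Linear Knapsack Problems: Approximability at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The knapsack problem with nonconvex piecewise linear costs has a fully polynomial time approximation scheme. This paper asks how much of that approximability survives when the single demand constraint is replaced by linear equations whose incidence graph has bounded treewidth. Quantities are real and the equations must hold exactly. Let $n$ be the number of items plus the number of equations. The following results are obtained, with the lower bounds assuming the Exponential Time Hypothesis.

1. At treewidth three, with unit fixed charges, no quasi-polynomial time algorithm has ratio $n^{o(1/(\log\log n\,\log\log\log n))}$. The same holds for two-commodity fixed-charge flow in networks of bounded treewidth.
2. For every fixed treewidth and nondecreasing piecewise linear costs, ratio $n^{O(1/\log\log n)}$ is attainable in quasi-polynomial time.
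3. With unit fixed charges and no bounds or sign restrictions on the quantities, the problem is to find a sparsest solution of a linear system, and the bounds are matched. For every fixed treewidth of at least three, the best polynomial time ratio is $n^{\Theta(1/(\log\log n\,\log\log\log n))}$, and any fixed ratio above one takes time $\exp(n^{\Theta(1/\log\log n)})$.

## Keywords

Piecewise linear knapsack problems, fixed charges, treewidth, sparsest solution, two-commodity flow, hardness of approximation, dynamic programming.

## Acronyms

| Acronym | Meaning |
|---|---|
| LP | Linear Program |
| DP | Dynamic Programming |
| FPTAS | Fully Polynomial Time Approximation Scheme |
| PLKP | Piecewise Linear Knapsack Problem |
| CPLKP | Coupled Piecewise Linear Knapsack Problem |
| SSP | Sparsest Solution Problem |
| ETH | Exponential Time Hypothesis |

## 1 Introduction

In the piecewise linear knapsack problem (PLKP), a demand has to be met at least cost from divisible items with nonconvex cost curves. Kameshwaran and Narahari [14] studied it as the winner determination problem of volume discount auctions. They gave a convex envelope heuristic, exact DP algorithms, and an FPTAS. They also observed that the problem often occurs inside a larger one, such as the procurement of several goods or the evaluation of configurable bids. This paper determines how well such larger problems can be approximated when the coupling between their parts is tree-like.

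### 1.1 Nonconvex Problems of Bounded Width

There are reasons to expect tree-like coupling to be harmless. Approximation schemes are known for procurement with a single demand [14, 15], for single-item capacitated lot-sizing, where balance equations form a path [11], and for bicriteria network design on graphs of bounded treewidth [16]. Bienstock and Muñoz [4] handle general polynomial problems of bounded treewidth, provided that the constraints may be violated slightly.

The known strong lower bounds place no restriction on the structure. Amaldi and Kann [1], building on Arora, Babai, Stern, and Sweedyk [2], showed that a sparsest solution of a linear system cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial time algorithms. A bound of the same form holds for capacitated network design in general directed graphs [6]. At bounded width, Hliněný [10] proved NP-hardness of exact problems on matroids represented over the rationals. To our knowledge, no earlier result excludes an approximation scheme for separable nonconvex costs over equations of bounded treewidth.

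### 1.2 Contributions and Outline

We study two problems, defined in Section 2: the coupled PLKP (CPLKP), and its variant with unit charges and unrestricted quantities, the sparsest solution problem (SSP). Table 1 summarizes the results.

| | Lower bound (ETH) | Upper bound |
|---|---|---|
| CPLKP, ratio in quasi-polynomial time | $n^{\Omega(1/(\log\log n\,\log\log\log n))}$ | $n^{O(1/\log\log n)}$ |
| SSP, ratio in polynomial time | $n^{\Omega(1/(\log\log n\,\log\log\log n))}$ | $n^{O(1/(\log\log n\,\log\log\log n))}$ |
| SSP, time for a fixed ratio above one | $\exp(n^{\Omega(1/\log\log n)})$ | $\exp(n^{O(1/\log\log n)})$ |

Table 1: Results for any fixed width $k\ge3$

- Section 3 proves the lower bounds. The main device is a system of width two that tests whether a number with very many digits is an integer. A number that fails the test pays a constant fraction more in fixed charges. The bounds are then transferred to two-commodity flow.

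- Section 4 gives the algorithm for CPLKP. It applies the convexification idea of [14] to groups of items, at every level of a hierarchy.

- Section 5 gives the two optimal algorithms for SSP. Under ETH, constant factor approximation of SSP at fixed width $k\ge 3$ is therefore neither possible in quasi-polynomial time nor NP-hard. Section 6 concludes the paper.

The two bounds for CPLKP do not match: their exponents differ by a factor $\log\log\log n$.

## 2 The Coupled Piecewise Linear Knapsack Problem

Let $J$ be a set of items. Item $j$ has a capacity $\overline a_j$ and a cost function $Q_j$ on $[0,\overline a_j]$. The function is nondecreasing, left-continuous, and piecewise linear, with $Q_j(0)=0$. It may have jumps. Given a matrix $A$ with columns $A_j$ and a vector $b$, the problem is

$$\text{(CPLKP)}:\qquad \min\sum_{j\in J}Q_j(q_j)\quad\text{subject to}\quad Aq=b,\quad 0\le q_j\le\overline a_j\ \ \forall j\in J.$$

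All data are rational and the quantities are real. There are no minimum order quantities, so feasibility can be decided by an LP. A *unit fixed charge* is the function with $Q_j(q)=1$ for all $q>0$.

The *incidence graph* has a vertex for each row and each item, and an edge for each nonzero entry of $A$. The *width* of an instance is the treewidth of this graph, and $n$ is its number of vertices. Logarithms are to base two. The constants in the upper bounds depend on the width, and $|I|$ denotes the length of the input.

### 2.1 Motivation for CPLKP

One row with a slack item gives the PLKP with divisible items and zero minimum quantities. Further rows express demands for other goods, inventory balances, or bills of materials. Bounded width means that the model can be split recursively into parts that share only a few rows and items. Production planning with a fixed number of goods and stages over a long horizon is an example.

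### 2.2 Related Problems

Taking unit fixed charges and dropping the bounds gives

$$\text{(SSP)}:\qquad \min\ |\{j: q_j\ne0\}|\quad\text{subject to}\quad Aq=b,\quad q\in\mathbb R^J.$$

Over a fixed finite field, ordinary DP solves this problem exactly at bounded width, because each separator has only a bounded number of states.

In *two-commodity fixed-charge flow*, the nodes of a directed network have supplies and demands for two commodities. Each arc has a joint capacity and a charge that is paid if the arc is used. On networks of bounded treewidth this is a CPLKP of bounded width.

### 2.3 A Hierarchy of Items

A *hierarchy* is a rooted binary tree whose leaves are the items. Let $J_v$ be the set of items below node $v$, and let $L(X)$ be the span of the columns indexed by $X$. The *interface* of $v$ is

$$V_v=L(J_v)\cap\big(L(J\setminus J_v)+\mathbb Rb\big).$$

If $Aq=b$, then $\sum_{j\in J_v}A_jq_j\in V_v$.

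**Proposition 1** *For an instance of fixed width $k$, one can find in polynomial time a hierarchy of depth $O(\log n)$ in which every interface has dimension at most $d=3k+4$.*

**Proof:** See Appendix.

## 3 Lower Bounds based on an Integrality Tester

In this section some variables are declared *charged*. The *weight* of a real solution is the number of its nonzero charged variables.

### 3.1 The Tester

For a finite set $S$ of nonnegative integers, a *selector* for $y\in S$ has new charged variables $\lambda_s$ and the two rows

$$\sum_{s\in S}\lambda_s=1,\qquad \sum_{s\in S}s\lambda_s=y.$$

At least one $\lambda_s$ is nonzero. The selector is *clean* if exactly one is nonzero, which forces $y\in S$. Otherwise it is *dirty*. A solution is *honest* if all its values are nonnegative integers and all its selectors are clean.

Fix an integer $w\ge2$, and put

$$R_h=w^2\,2^{2^h},\qquad N_h=w\,2^{2^{h-1}}.$$

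Then $R_h=N_h^2$ and $R_{h-1}=wN_h$. The system $\mathrm{Test}_0(y)$ is a selector for $y\in\{0,\dots,R_0-1\}$. For $h\ge1$, the system $\mathrm{Test}_h(y)$ has new uncharged variables $\xi,\eta,y_0,\dots,y_{w-1}$, the rows

$$y=\xi+N_h\eta,\qquad y_i=\xi+i\eta\quad(0\le i<w),$$

and a separate copy of $\mathrm{Test}_{h-1}(y_i)$ for each $i$. It contains $w^h$ selectors.

This is an integer analogue of concatenating Reed–Solomon codes [8]. Recursive low-degree encodings were used for lattice problems in [7], without a restriction on width. Here each level passes down only one real number, which keeps the width at two.

Define

$$F_h=\{y\in (w!)^{-h}\mathbb Z:\ |y|\le(4w)^hR_h\}.$$

**Proposition 2**

1. *If $y\in\{0,\dots,R_h-1\}$, then $\mathrm{Test}_h(y)$ has an honest solution.*
2. *If $y\notin F_h$, then every real solution of $\mathrm{Test}_h(y)$ has at least $(w-1)^h$ dirty selectors.*

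**Proof:** Both claims are immediate for $h=0$, and we use induction. For the first claim, let $\xi,\eta$ be the two digits of $y$ in base $N_h$. Then each $y_i$ is an integer with $0\le y_i<wN_h=R_{h-1}$.

For the second claim it is enough to show that $y\in F_h$ whenever two of the $y_i$ lie in $F_{h-1}$. Let these be $y_i$ and $y_{i'}$. Then

$$\eta=\frac{y_i-y_{i'}}{i-i'},\qquad \xi=y_i-i\eta.$$

Since $i-i'$ divides $w!$, the numbers $\eta$, $\xi$, and $y$ lie in $(w!)^{-h}\mathbb Z$. Put $\rho=(4w)^{h-1}R_{h-1}$. Then $|\eta|\le2\rho$ and $|\xi|\le2w\rho\le2N_h\rho$. Hence $|y|\le4N_h\rho=(4w)^hR_h$. ■

### 3.2 The Reduction

We use the following consequence of Håstad's theorem [9]. There is a polynomial time reduction from 3SAT to formulas with three literals per clause that preserves satisfiability and maps unsatisfiable formulas to *far* formulas. A formula is far if every assignment violates at least one tenth of its clauses.

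Let $\varphi$ be a formula with $m'$ clauses of three literals. Let $m$ be a power of two that is at least the number of its variables and of its clauses, and that exceeds a sufficiently large absolute constant.

**Proposition 3** *One can construct in time $m^{O(\log\log m)}$ a system $\Sigma$ of width at most two, with $W\ge m$ selectors and integer coefficients of $O(m^2)$ bits, that has the following properties.*

1. *If $\varphi$ is satisfiable, then $\Sigma$ has an honest solution with values at most $2^{O(m^2)}$. Its weight is $W$.*
2. *If $\varphi$ is far, then every real solution has weight at least $1.005\,W$.*

**Proof:** Put $G=2^m$, $D=2\log m$, and $w=2D$. Then $R_D=w^2G^m$ and $(w-1)^D\ge w^D/2$. For large $m$,

$$G>2w^2(4w)^D\qquad\text{and}\qquad G>2(w!)^D.\tag{1}$$

The system has one global variable $x$. For each occurrence of the $i$th Boolean variable in a clause, introduce variables $y',\tau,y''$ and the row

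$$G^{m-i+2}x=y'+G^{m+1}\tau+G^{m+2}y''.\tag{2}$$

Attach $\mathrm{Test}_D(y')$, $\mathrm{Test}_D(y'')$, and $w^D$ selectors for $\tau\in\{0,1\}$.

For each clause, add a row that sets a new variable $t$ equal to the sum of its three literals, each written as $\tau$ or $1-\tau$. Attach $w^D$ selectors for $t\in\{1,2,3\}$. There are $W=10m'w^D$ selectors in all, and the size of the system is $m^{O(\log\log m)}$.

Every block of the incidence graph is a single edge, a subgraph of some $K_{2,r}$, or three internally disjoint paths from $x$ to a clause row. Hence the width is at most two.

Let $\sigma$ be a satisfying assignment. Take $x=\sum_l\sigma_lG^{l-1}$, and in (2) take

$$\tau=\sigma_i,\qquad y'=\sum_{l<i}\sigma_lG^{m+1+l-i},\qquad y''=\sum_{l>i}\sigma_lG^{l-i-1}.$$

Both $y'$ and $y''$ are nonnegative integers below $2G^m\le R_D$. Proposition 2 completes these values to an honest solution.

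Now consider any real solution. Call a clause *sound* if its six tested values lie in $F_D$, its three values $\tau$ lie in $\{0,1\}$, and $t\in\{1,2,3\}$.

Occurrences of the same Boolean variable in sound clauses have the same $\tau$. Suppose that two of them differ. By (1), their values $y'$ differ by less than $G^{m+1}$. Subtracting their rows (2) shows that their values $y''$ differ by a nonzero amount less than $2/G<(w!)^{-D}$. This is impossible for two members of $F_D$.

Thus one assignment satisfies all sound clauses. If $\varphi$ is far, at least $m'/10$ clauses are not sound. By Proposition 2, each of them has at least $w^D/2$ dirty selectors. The weight is therefore at least $W+m'w^D/20=1.005\,W$. ■

The gap is amplified by substituting the system into itself, as in [1, 2]. The substitution raises the width only once.

**Theorem 1** *Given $\varphi$ and an integer $p\ge1$, one can construct in time polynomial in $n$ a system $Aq=b$ and integers $\kappa,U$ with the following properties.*

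1. *The entries of $A$ lie in $\{0,\pm1,\pm2\}$, and $m^p\le n\le m^{O(p\log\log m)}$.*
2. *The width is at most three, and at most two if $p=1$.*
3. *If $\varphi$ is satisfiable, some solution in $[0,U]^J$ has at most $\kappa$ nonzero entries.*
4. *If $\varphi$ is far, every real solution has more than $1.003^p\kappa$ nonzero entries.*

**Proof:** Let $\Sigma_1=\Sigma$. The system $\Sigma_{p+1}$ consists of $\Sigma$ and, for each charged variable $\lambda$ of $\Sigma$, a new copy of $\Sigma_p$ whose right-hand side is multiplied by $\lambda$. The charged variables of $\Sigma_{p+1}$ are those of the copies.

Suppose that $\varphi$ is satisfiable. In an honest solution of $\Sigma$, each $\lambda$ is zero or one. Setting the copies with $\lambda=0$ to zero gives, by induction, a solution of $\Sigma_p$ of weight $W^p$.

Suppose that $\varphi$ is far. A copy with $\lambda\ne0$ can be divided by $\lambda$ without changing its weight. By induction, every solution of $\Sigma_p$ has weight at least $(1.005\,W)^p$.

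The system $\Sigma_p$ is a tree of copies of $\Sigma$. Each copy other than the root has one additional vertex, its multiplier, and meets its parent only in that vertex. Hence the width is at most three.

Next remove the large coefficients. Consider an entry $\pm c$ in row $i$ and column $j$, where $c\ge3$ has binary digits $1,c_1,\dots,c_r$. Add the rows $z_0=q_j$ and $z_l=2z_{l-1}+c_lq_j$ for $1\le l\le r$, and use $\pm z_r$ in row $i$. This replaces the edge $ij$ by a subgraph of a fan with apex $j$, attached along $ij$. A fan has treewidth two, so the width bounds are preserved. In the satisfiable case, all values remain nonnegative and at most some $U=2^{O(m^2)}$.

Let $n_0$ be the number of variables at this point. For every charged $\lambda$, add $1000n_0$ new variables, each set equal to $\lambda$ by its own row. This adds only pendant paths. Put $\kappa=1001n_0W^p$.

In the satisfiable case, at most $n_0+1000n_0W^p\le\kappa$ variables are nonzero. In the far case, at least $1000n_0(1.005\,W)^p>1.003^p\kappa$ are nonzero. ■

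### 3.3 Hardness of Approximation

ETH [12] implies that 3SAT with $s$ variables cannot be solved in time $2^{o(s)}$.

**Theorem 2** *The following statements hold both for SSP and for CPLKP with unit fixed charges, on inputs of length polynomial in $n$.*

1. *Assume ETH. For every $a\ge1$ there is a $c>0$ such that no algorithm with running time $2^{O(\log^an)}$ has ratio $n^{c/(\log\log n\,\log\log\log n)}$ at width three.*
2. *Assume ETH. For every fixed ratio there is a $c>0$ such that this ratio cannot be attained in time $\exp(n^{c/\log\log n})$ at width three. For ratio $1.003$ this holds at width two.*
3. *Unless NP has quasi-polynomial time algorithms, no such algorithm has ratio $2^{\log^{1-\epsilon}n}$ at width three, for any fixed $0<\epsilon<1$.*

**Proof:** Start from a 3SAT formula with $s$ variables, so that $m=s^{O(1)}$, and apply Theorem 1. For CPLKP take all capacities equal to $U$. An algorithm with ratio at most $1.003^p$ then decides satisfiability.

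For the first statement take $p=\lceil s^{1/(4a)}\rceil$. Then $p\le\log n\le O(p\log s\log\log s)$, so the total running time is $2^{O(\sqrt s)}$. Moreover $\log\log n=\Omega(\log s)$, and hence

$$\frac{\log n}{\log\log n\,\log\log\log n}=O(p).$$

For small enough $c$ the stated ratio is below $1.003^p$.

For the second statement take $p$ constant, with $p=1$ for width two. Since $m\le n\le m^{O(\log\log m)}$, we have $n^{c/\log\log n}=s^{O(c)}$. This is at most $\sqrt s$ for small $c$.

For the third statement take $p=\lceil(\log m)^{2/\epsilon}\rceil$. Then $\log n=O(p^{1+\epsilon})$. Thus $n$ is quasi-polynomial in $s$, and $\log^{1-\epsilon}n=o(p)$. ■

Itai [13] showed that two commodities can simulate arbitrary linear equations. A simulation that preserves bounded width gives the next result.

**Theorem 3** *The width three statements of Theorem 2 also hold for two-commodity fixed-charge flow in acyclic networks with $n$ nodes and treewidth at most $37$.*

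**Proof:** See Appendix.

## 4 An Approximation Algorithm based on Convex Hulls

Let $M=2^g$ with $2\le M\le n$. In the hierarchy of Proposition 1, retain the leaves and the nodes whose depth is a multiple of $g$. The resulting tree has at most $M$ children per node and depth $\Delta=O(\log n/\log M)$.

For a budget $c\ge0$, let $u_j(c)=\max\{q\in[0,\overline a_j]:Q_j(q)\le c\}$. We define a polytope $P_v(c)\subseteq V_v$ for each node $v$ and each $c>0$. At the leaf of item $j$,

$$P_v(c)=V_v\cap\{A_jq:\ 0\le q\le u_j(c)\}.$$

At a node with children $v_1,\dots,v_r$,

$$P_v(c)=\operatorname{conv}\bigcup_{t}\Big(V_v\cap\sum_{i=1}^rP_{v_i}(t_ic/M)\Big).\tag{3}$$

Here $t$ ranges over the positive integer vectors with $\sum_it_i\le2M$. There are $\binom{2M}{r}\le4^M$ of them.

Balas's formulation [3] describes the convex hull of a union of projected polytopes by one scaled copy of each description and one weight per copy. A solution of it displays its point as a convex combination of points of these polytopes. Applied recursively, it describes $P_{\rm root}(c)$ by an LP of size $2^{O(M\Delta)}|I|^{O(1)}$.

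**Algorithm 1** `Nested_Hulls`: *Approximation algorithm for* CPLKP.

1. If an LP finds a solution of cost zero, return it.
2. For every power of two $Z$ between $2^{-\mathrm{poly}(|I|)}$ and $2^{\mathrm{poly}(|I|)}$ do:
   1. Solve the LP for $b\in P_{\rm root}(Z)$. If it is infeasible, go to the next $Z$.
   2. Descend through the convex combinations displayed by the solution. In each one reached, keep at most $d+1$ terms whose convex hull contains the represented point.
   3. Let $c_j$ be the largest budget with which the leaf of item $j$ is reached. Find $q$ with $Aq=b$ and $0\le q_j\le u_j(c_j)$ for all $j$.
3. Return the cheapest solution found.

**Theorem 4** *At any fixed width,* `Nested_Hulls` *approximates CPLKP within $n^{O(1/\log M)}$ in time $n^{O(M)}|I|^{O(1)}$. In particular, ratio $n^{O(1/\log\log n)}$ is attainable in quasi-polynomial time, and ratio $n^\epsilon$ is attainable in polynomial time for every fixed $\epsilon>0$.*

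**Proof:** Fixing the linear pieces used by an optimal solution $q^*$ shows that the optimal cost is the value of an LP of polynomial size. Hence, if this cost is positive, some $Z$ in Step 2 satisfies $\mathrm{OPT}\le Z<2\,\mathrm{OPT}$.

We claim that $\sum_{j\in J_v}A_jq_j^*\in P_v(c)$ whenever $q^*$ spends at most $c$ on $J_v$. This is clear at a leaf. If $q^*$ spends $\gamma_i$ on the $i$th child, take $t_i=\max(1,\lceil M\gamma_i/c\rceil)$ in (3) and use induction. In particular, $b\in P_{\rm root}(Z)$.

Step 2.2 is possible by Carathéodory's theorem, since $\dim V_v\le d$. Each level multiplies the sum of the budgets by at most $2(d+1)$. Therefore

$$\sum_jc_j\le(2d+2)^\Delta Z=n^{O(1/\log M)}\,\mathrm{OPT}.$$

By induction from the leaves, every point kept at $v$ lies in the convex set $\{\sum_{j\in J_v}A_jq_j:\ 0\le q_j\le u_j(c_j)\}$. So Step 2.3 is feasible, and its solution costs at most $\sum_jc_j$. The last two claims follow by taking $M$ of order $\log n$ and $M$ constant. ■

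## 5 Optimal Algorithms for SSP based on Dynamic Programming

A DP for SSP has to record which subspace of the interface a partial solution can generate. There may be exponentially many such subspaces. We show that, at a small extra cost, each can be replaced by one with a short description.

### 5.1 Subspace Trees

A *subspace tree* is a rooted binary tree of depth at most $T$. Each node $v$ carries a rational subspace $V_v$, of dimension at most $d$, of a common vector space. Each leaf has an integer cost in $[1,2^T]$. The cost of a set $X$ of leaves is $\omega(X)$.

At a leaf, put $K_v(X)=V_v$ if $v\in X$, and $K_v(X)=0$ otherwise. At a node with children $v',v''$, put

$$K_v(X)=V_v\cap\big(K_{v'}(X)+K_{v''}(X)\big).\tag{4}$$

These spaces grow with $X$.

The hierarchy of Proposition 1, with unit costs, is a subspace tree in which $K_v(X)=V_v\cap L(X\cap J_v)$. Indeed, if $z'+z''\in V_v$ with $z'\in L(J_{v'})$ and $z''\in L(J_{v''})$, then $z'\in V_{v'}$ and $z''\in V_{v''}$, and the identity follows by induction. Thus SSP asks for a smallest $X$ with $b\in K_{\rm root}(X)$.

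### 5.2 DP based on Sketches

Fix $0<\epsilon\le1$ and define

$$\Gamma=4d,\quad \mu=\lceil T/\log T\rceil,\quad r_0=\lceil\log T\rceil+1,\quad y_0=30d\mu+r_0,\quad \delta=4d^2e^{-\sqrt T/\log T}.$$

Since $T$ is only an upper bound on the depth, we may assume that it is large enough to give $(1+\delta)^T\le1+\epsilon$.

The DP computes at each node $v$, of height $h(v)$, a list $\mathcal L_v$ of sets of leaves below $v$ with the following property.

> **(L)** For every set $X$ of leaves below $v$, some $Y\in\mathcal L_v$ has $K_v(X)\subseteq K_v(Y)$ and $\omega(Y)\le(1+\delta)^{h(v)}\omega(X)$.

From this list it derives an *envelope* $E_v(c)$ for each integer $0\le c\le4^T$. Consider the members $Y\in\mathcal L_v$ of cost at most $2c$. At most $d$ of their spaces $K_v(Y)$ already span all of these spaces. Let $E_v(c)$ be the union of those members. By (L),

$$\omega(E_v(c))\le2dc,\qquad K_v(X)\subseteq K_v(E_v(c))\ \text{ whenever }\omega(X)\le c.\tag{5}$$

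A *sketch* at a node $u$ is a set $S$ of proper descendants $v$ of $u$, each with an integer budget $c_v\in[0,4^T]$. It defines spaces $K_v^S$ from the leaves upwards. Start with $V_v$ at a leaf, and with $V_v\cap(K_{v'}^S+K_{v''}^S)$ at an internal node. If $v\in S$, intersect this space further with $K_v(E_v(c_v))$.

**Algorithm 2** `Sketch_DP`: *Lists and envelopes for a subspace tree.*

1. At each leaf $v$, set $\mathcal L_v=\{\emptyset,\{v\}\}$ and compute the envelopes.
2. At each internal node $u$, in order of increasing height, do:
   1. For each sketch $S$ at $u$ with $|S|\le d\,\Gamma^{y_0}$, consider the unions $Y=Y'\cup Y''$ with $Y'\in\mathcal L_{u'}$, $Y''\in\mathcal L_{u''}$, and $K_u^S\subseteq K_u(Y)$. If there are any, put a cheapest one in $\mathcal L_u$.
   2. Compute the envelopes at $u$.

The correctness of the algorithm rests on the next proposition. Its proof uses the fact that a chain of subspaces of $V_v$ has at most $d$ strict steps.

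**Proposition 4** *Let $u$ be an internal node, and suppose that (5) holds at its proper descendants. For every set $X$ of leaves below $u$, there are a sketch $S$ with $|S|\le d\,\Gamma^{y_0}$ and a set $X'\supseteq X$ of leaves below $u$ such that*

$$K_u(X)\subseteq K_u^S\subseteq K_u(X'),\qquad \omega(X')\le(1+\delta)\,\omega(X).$$

**Proof:** Give every descendant $v$ the budget $c_v$ equal to the cost of the leaves of $X$ below $v$. A sketch is then just a set of nodes. The space $K_v^S$ shrinks as $S$ grows, and it depends only on the part of $S$ in the subtree of $v$. By (5), it contains $K_v(X)$.

For an integer $y\ge0$, define

$$C_v^y=\bigcap_{|S|\le\Gamma^y}K_v^S.$$

These spaces decrease with $y$. At most $d$ of the sketches are needed to form the intersection. Taking their union shows that

$$\text{some sketch }S\text{ with }|S|\le d\,\Gamma^y\text{ has }K_v^S\subseteq C_v^y.\tag{6}$$

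For $v\ne u$, the sketch $\{v\}$ gives $C_v^y\subseteq K_v(E_v(c_v))$. At a leaf, $C_v^y=K_v(X)$ for all $y$.

We shall prove the following claim.

> Every $z\in C_u^{y_0}$ lies in $K_u(X\cup F)$ for some set $F$ of leaves below $u$ with $\omega(F)\le\delta\,\omega(X)/d$.

The proposition follows by taking $S$ from (6) and applying the claim to a basis of $K_u^S$.

For $y\ge1$, call $v$ *$y$-active* if $C_v^{y-1}\ne C_v^y$. Each node is active for at most $d$ values of $y$, and a leaf is never active.

*Splitting a vector.* A *token* is a triple $(v,z,y)$ with $z\in C_v^y$. We call $y$ its level. Begin with the token $(u,z,y_0)$, and treat each token as follows.

- If $v$ is a leaf, do nothing. The vector lies in $K_v(X)$.
- If $v$ is internal and $y<r_0$, *buy* the token by adding $E_v(c_v)$ to $F$. The vector then lies in $K_v(F)$.
- Otherwise, split the token.

To split it, walk down from $v=v_0$ through $v_1,v_2,\dots$, choosing each child by a fair coin. Stop at the first $v_r$, with $r\ge1$, that is not $y$-active. Let $\bar v_i$ be the sibling of $v_i$. The nodes $\bar v_1,\dots,\bar v_r,v_r$ partition the leaves below $v$.

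Assign level $y-1$ to $v_r$ and level $y-\min(i,r_0)$ to $\bar v_i$. At each of these nodes take the sketch given by (6) for its level. Their union $S'$ has size at most

$$d\,\Gamma^{y-1}\big(1+2+T\,\Gamma^{1-r_0}\big)\le4d\,\Gamma^{y-1}=\Gamma^y.$$

Hence $z\in K_v^{S'}$. Unfolding the definition of $K_v^{S'}$ along the walk writes $z$ as a sum of vectors, one for each of the $r+1$ nodes. Each of these vectors forms a token at the assigned level, and the partial sum at each $v_i$ lies in $V_{v_i}$.

Finally, raise the token at $v_r$ to level $y$. This is valid because $v_r$ is not $y$-active. Do the same at $\bar v_1$ if that node is not $y$-active.

When the process ends, (4) and induction upwards show that the original vector lies in $K_u(X\cup F)$. No bought token lies above another. So, by (5), $\omega(F)$ is at most $2d$ times the cost of the leaves of $X$ that lie below bought tokens. By linearity of expectation, it suffices to show that any fixed leaf lies below a bought token with probability at most $2e^{-\sqrt T/\log T}$.

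*Following one leaf.* Fix a leaf and follow the token above it. Suppose that this token is at $v$, has level $y$, and is split. Let $p_1,p_2,\dots$ be the path from $v$ towards the leaf, and let $p_\ell$ be its first node that is not $y$-active.

If $\ell=1$, the next token is at $p_1$ and has level $y$, whatever the coin shows. If $\ell\ge2$, there are two possibilities.

- With probability $2^{-\ell}\ge4^{-(\ell-1)}$, the walk reaches $p_\ell$ and the level stays $y$.
- For each $1\le i\le\ell$, with probability $2^{-i}$, the walk leaves the path at step $i$. The next token is at $p_i$, and the level drops by $\min(i,r_0)$.

Let $a_y$ be the number of $y$-active nodes strictly below $u$ on the path to the leaf. Successive splits pass through disjoint parts of this path. Hence, whatever the history, a token that arrives at level $y$ never leaves that level with probability at least $4^{-a_y}$.

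Call the level $y$ *easy* if $a_y\le\frac14\log T$. Since $\sum_ya_y\le dT$, at most $4d\mu$ levels are not easy. No level is entered twice. The probability of leaving $\mu$ easy levels is at most

$$(1-T^{-1/2})^\mu\le e^{-\sqrt T/\log T}.$$

Outside this event, there are at most $s=5d\mu$ drops.

Let $D_1,\dots,D_s$ be the sizes of the first $s$ drops, with $D_i=0$ if the $i$th drop does not occur. Conditioned on the history and on its occurrence, a drop is stochastically dominated by a variable that takes the value $i\ge1$ with probability $2^{-i}$. Since $\sum_{i\ge1}2^{-i}2^{i/2}<2.5$,

$$\mathbb E\big[2^{(D_1+\dots+D_s)/2}\big]\le2.5^s.$$

By Markov's inequality, $D_1+\dots+D_s\ge6s$ with probability at most $(2.5/8)^s\le e^{-s}\le e^{-\sqrt T/\log T}$.

Outside both events, the level never falls below $y_0-6s=r_0$, and the token is never bought. ■

**Theorem 5** *For fixed $d$ and $\epsilon$,* `Sketch_DP` *computes lists satisfying (L) and envelopes satisfying (5) in time $\exp(2^{O(T/\log T)})$ times a polynomial in the input length.*

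**Proof:** Property (L) holds at the leaves. At an internal node $u$, take $S$ and $X'$ from Proposition 4. Apply (L) at the two children to the two parts of $X'$, obtaining $Y'$ and $Y''$. By (4),

$$K_u^S\subseteq K_u(X')\subseteq K_u(Y'\cup Y'').$$

So the algorithm stores a set $Y$ for $S$. This set has $K_u(X)\subseteq K_u^S\subseteq K_u(Y)$ and

$$\omega(Y)\le(1+\delta)^{h(u)-1}\omega(X')\le(1+\delta)^{h(u)}\omega(X).$$

There are $2^{O(T)}$ pairs of a node and a budget, and $d\,\Gamma^{y_0}=2^{O(T/\log T)}$. This bounds the number of sketches and the lengths of the lists by $\exp(2^{O(T/\log T)})$.

Only sets of leaves are stored. Each $K_v(Y)$ is a projection of the solution space of one linear system built from the input. Each $K_v^S$ is obtained in the same way from the input and the spaces $K_{v}(E_v(c))$. Gaussian elimination therefore performs every test in polynomial time. ■

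### 5.3 The Two Approximation Algorithms

**Theorem 6** *Fix the width. Then SSP can be approximated*

1. *within $1+\epsilon$ in time $\exp(n^{O(1/\log\log n)})\,|I|^{O(1)}$, for every fixed $\epsilon>0$;*
2. *within $n^{O(1/(\log\log n\,\log\log\log n))}$ in polynomial time.*

**Proof:** For the first claim, run `Sketch_DP` on the hierarchy of Proposition 1, with $T=O(\log n)$. Return a solution supported on a smallest $Y\in\mathcal L_{\rm root}$ with $b\in K_{\rm root}(Y)$.

For the second claim, we may assume that $n$ is large. Put $g=\lfloor\beta\log\log n\,\log\log\log n\rfloor$ and $M=2^g$. For a small enough constant $\beta>0$, Theorem 5 runs in polynomial time when $T=2g$.

Retain the leaves of the hierarchy and the nodes whose depth is a multiple of $g$. For each retained node $v$ and each integer $0\le c\le n$, we compute a set $B_v(c)\subseteq J_v$ such that

$$|B_v(c)|\le(4d)^{\lceil h(v)/g\rceil}c,\qquad K_v(X)\subseteq K_v(B_v(c))\ \text{ whenever }|X|\le c.\tag{7}$$

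Put $B_v(0)=\emptyset$. At a leaf, put $B_v(c)=J_v$ for $c\ge1$.

Now let $v$ be internal and $c\ge1$. Let $v_1,\dots,v_r$ be the nearest retained descendants of $v$, so that $r\le M$. Form an auxiliary subspace tree from the part of the hierarchy between $v$ and the $v_i$. Make each $v_i$ the root of a complete binary tree with $M$ leaves, whose internal nodes carry $V_{v_i}$. The $t$th of these leaves has cost $t$. It stands for the item set $B=B_{v_i}(\lfloor tc/M\rfloor)$ and carries the space $K_{v_i}(B)$.

This tree has depth at most $2g$. Compute its root envelope for the budget $2M$. Let $B_v(c)$ be the union of the item sets for which the leaves of this envelope stand.

The envelope costs at most $4dM$. A leaf of cost $t$ stands for at most $(4d)^{\lceil h(v)/g\rceil-1}tc/M$ items. This gives the size bound in (7).

If $|X|\le c$, choose below each $v_i$ the leaf

$$t_i=\max\big(1,\lceil M|X\cap J_{v_i}|/c\rceil\big).$$

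By induction, its space contains $K_{v_i}(X)$. Also $\sum_it_i\le2M$. By (5), the space that the envelope generates at the root contains $K_v(X)$. By (4), that space is contained in $K_v(B_v(c))$. This proves (7).

Return a solution supported on a smallest set $B_{\rm root}(c)$ whose columns span $b$. Taking $c=\mathrm{OPT}$ in (7) bounds the ratio by $(4d)^{O(\log n/g)}=n^{O(1/g)}$. ■

By Theorem 2, under ETH both bounds are optimal up to the constants in the exponents, for every fixed width of at least three.

## 6 Conclusions

The approximation scheme for the piecewise linear knapsack problem does not survive tree-like coupling by exact equations. Under ETH, width two rules out even a quasi-polynomial approximation scheme, and width three forces an almost polynomial ratio. Convexifying groups of items attains nearly the best ratio possible in quasi-polynomial time. For sparsest solutions, the best polynomial time ratio and the time needed for a constant ratio were both determined, up to constants in the exponents.

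Two questions remain for CPLKP. The first is whether the factor $\log\log\log n$ can be gained in the presence of bounds. Proposition 4 does not extend directly, since a chain of convex sets can be long even in small dimension. The second is whether ratio $n^{O(1/\log\log n)}$ is attainable in polynomial time.

The lower bounds use exact equations and very large quantities. They make no claim about models that tolerate small violations, or about single-commodity flow.

## Appendix

### Proof of Proposition 1

For fixed $k$, a graph of treewidth at most $k$ has a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $3k+3$, and one can be found in polynomial time [5].

Assign each item to the highest bag that contains it. At each bag $\mathcal B$, split the items assigned within its subtree into those assigned to $\mathcal B$ itself and the rest. Split the former into single items, and split the latter between the two child subtrees. After empty sets and nodes with one child are removed, this is a hierarchy of depth $O(\log n)$.

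Every set $J_v$ created at $\mathcal B$ consists of some items of $\mathcal B$ and of all items assigned within some of its child subtrees. Consider a row that is adjacent both to an item of $J_v\setminus\mathcal B$ and to an item of $(J\setminus J_v)\setminus\mathcal B$. It occurs in a bag inside one of those child subtrees and in a bag outside that subtree. So it belongs to $\mathcal B$.

Thus, once the columns in $\mathcal B$ are deleted, every vector in $L(J_v)\cap L(J\setminus J_v)$ is supported on the rows in $\mathcal B$. Restoring a column raises the dimension of this intersection by at most one, and so does adding $b$ to the second space. Hence $\dim V_v\le|\mathcal B|+1\le3k+4$. ■

### Proof of Theorem 3

Take the system $Aq=b$, $0\le q\le U$, of Theorem 1. We build a network whose feasible flows correspond to its solutions, with cost equal to the number of nonzero $q_j$.

*Rings.* For item $j$ let $r=\sum_i|A_{ij}|\ge1$. Create disjoint arcs $e_1,\dots,e_{2r}$ of capacity $U$, and source nodes $s_1,\dots,s_{2r}$. Node $s_l$ supplies $U$ units, of commodity 1 if $l$ is odd and of commodity 2 if $l$ is even. It has arcs to the tails of $e_l$ and $e_{l+1}$, with indices taken cyclically. All arcs have capacity $U$. The arc from $s_1$ to the tail of $e_1$ has charge one, and all other arcs are free.

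The total supply equals the total capacity of the arcs $e_l$, so all of them are saturated. If $s_l$ sends $f_l$ towards $e_l$, then saturation of $e_{l+1}$ gives $f_{l+1}=f_l$. Call the common value $q_j$. Commodity 1 has flow $q_j$ on each odd arc and $U-q_j$ on each even arc. The charge is paid exactly when $q_j>0$.

*Rows.* Create a sink for each row $i$, and two further sinks $t_1,t_2$. Allot $|A_{ij}|$ consecutive pairs $(e_{2l-1},e_{2l})$ to each nonzero entry $A_{ij}$. In each such pair, join one head to the sink of row $i$ and the other head to $t_1$. The head joined to row $i$ is that of the odd arc if $A_{ij}>0$, and that of the even arc otherwise. Join every head to $t_2$ as well.

The sink of row $i$ demands

$$b_i+U\sum_{j:A_{ij}<0}|A_{ij}|$$

units of commodity 1. The sink $t_1$ demands the rest of commodity 1, and $t_2$ demands all of commodity 2. Sinks have no outgoing arcs, so each receives only its own commodity. The demand of row $i$ is therefore met exactly when $\sum_jA_{ij}q_j=b_i$. The network is acyclic and has $\Theta(n)$ nodes.

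*Treewidth.* Take a decomposition of the incidence graph of width three and maximum degree three, in which each nonzero entry has its own leaf bag containing its row and its item. The pairs allotted to one entry, together with their sources, form a *cell* of at most 12 nodes. Arrange the cells of each ring in the depth-first order of their leaves. Consecutive cells are joined by one arc, which we call a *link*.

Put each cell in its leaf bag, and put $t_1,t_2$ in every bag. Identify each row with its sink, and remove the items. Put the two ends of each link in all bags on the tree path between the two corresponding leaves.

The paths for item $j$ use only bags that contained $j$. They follow a depth-first tour, so they pass through each bag at most three times. Each item in a bag is thus replaced by at most six nodes. The result is a tree decomposition of the network with bags of size at most $4\cdot6+12+2=38$.

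The proof of Theorem 2 now applies without change. ■
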